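# Keep Your Eigenvectors in Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral transformation (ST) rescales a mini-batch of embeddings along the eigenvectors of its covariance. Following it with any covariance-dependent rotation leaves the output spectrum unchanged, so spectral arguments cannot justify this particular form. We ask whether a non-spectral transformation can align two views better. For Gaussian augmentation noise, and on average over the orientation of the data, we prove that it cannot if the ST preserves the order of the eigenvalues. The result holds in every dimension and for every batch size, clean batch and noise level. It covers ZCA whitening, channel whitening and IterNorm with any number of iterations. As a consequence, the hard ZCA whitening loss, so far understood as a full-rank constraint, is minimized on rotation-invariant data only by linear heads that produce equal eigenvalues. The order condition cannot be dropped in general, but it is unnecessary for Gaussian views whose correlation has a power-law density.

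## 1 Introduction

Joint embedding architectures learn by matching two augmented views of the same input, and they need a mechanism against collapse. Hard whitening provides one by whitening each view's mini-batch before the loss is applied (Ermolov et al., 2021; Hua et al., 2021). Weng et al. (2024) generalize whitening to *spectral transformation* (ST), $\widehat Z=g(\Sigma)Z$, where $\Sigma$ is the batch covariance. They show that IterNorm (Huang et al., 2019) is an ST, and they explain the success of an ST through the spectrum of its output.

That explanation applies equally to $R(\Sigma)g(\Sigma)Z$, for any rule $R$ that assigns an orthogonal matrix to a covariance. The loss does depend on $R$, because the two views have different covariances. A well-chosen rule might therefore cancel some of the disturbance caused by augmentation. This raises two questions. Is anything lost by insisting that the transformation be spectral? If not, what does its optimality imply for the embedding?

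Our contributions are as follows.

- We associate an ST $F^\sharp$ with every batch transformation $F$. We prove that $F^\sharp$ has no larger loss than $F$ whenever it preserves the order of the eigenvalues, and we determine the equality cases for generic batches (Theorem 1).
- We prove that hard ZCA whitening selects equal eigenvalues on rotation-invariant data, even when the batch is smaller than the dimension (Theorem 2).
- We show that the order condition cannot be deleted from Theorem 1. For Gaussian views with a random correlation of power-law density, we prove the comparison without it (Theorem 3).

## 2 Related Work

**Whitening loss.** Weng et al. (2022) minimize the loss over one view's embedding with the other view fixed, and find that any positive singular values can be optimal. On this basis, Weng et al. (2024) classify hard whitening as a full-rank constraint, weaker than the equal-eigenvalue constraint of their trace loss. Theorem 2 shows that the classification changes when a single head must serve all batches.

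**Optimal whitening.** Among whitened outputs, the ZCA output is closest to its own input (Fan & Hoffman, 1955; Kessy et al., 2018). This does not compare the outputs of two noisy views. Huang et al. (2020) observe experimentally that ZCA is less stochastic than Cholesky and PCA whitening when the batch is resampled. The closest theorem we know is due to Levinson et al. (2020): for a rotation matrix under vanishing Gaussian noise, the polar factor has half the squared error of Gram–Schmidt. Theorem 1 compares against all rules, at all noise levels and all clean matrices, and goes beyond whitening.

**Noise stability.** Our inequality is of the type proved by Borell (1985). Hwang et al. (2021) prove a vector-valued version for maps $\mathbb R^d\to S^{d-1}$. For odd maps, their result is the whitening case of Theorem 1 with batch size one. For larger batches, the difficulty is that the noise mixes different singular directions.

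**Techniques.** We borrow three ideas. Averaging squared norms over orbits is a rearrangement in the Pólya–Szegő tradition; see Lieb & Loss (1994) for vector fields. Dividing by a positive solution is the classical ground-state substitution. Proposition 3 adapts the invariant-set maximum principle of Weinberger (1975) and Hamilton (1986) to singular coefficients.

## 3 Batch Transformation beyond ST

### 3.1 Preliminary and Notation

**Batches.** A batch is a matrix $Z\in\mathbb R^{d\times m}$, with covariance $\Sigma=ZZ^T/m$. Centering the batch amounts to replacing $m$ by $m-1$. Put $r=\min(d,m)$ and $\nu=|d-m|$. Throughout, $i$ and $j$ range over $1,\dots,r$. We write the singular value decomposition (SVD) as
$$Z=U[\sigma]V^T=\sum_i\sigma_iu_iv_i^T,\qquad U\in O(d),\ V\in O(m),\ \sigma_1\ge\dots\ge\sigma_r\ge0 .$$
We call $Z$ and $\sigma$ *regular* if $\sigma_1>\dots>\sigma_r>0$.

**Batch transformations.** A *batch transformation* is a map $F(Z)=\Phi(\Sigma)Z$, where $\Phi$ is any measurable function with values in $\mathbb R^{d\times d}$. Equivalently, $F(ZO)=F(Z)O$ for all $O\in O(m)$. Batch normalization, group whitening and Cholesky whitening are examples. Every such map can be written as
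$$F(Z)=\sum_i\psi_i(\sigma,U)\,v_i^T,\qquad \psi_i=\sigma_i\Phi(\Sigma)u_i .$$
The *component* $\psi_i$ is odd in $u_i$, even in the other columns of $U$, and independent of the columns beyond the $r$-th. For functions of $U$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the Haar probability measure on $O(d)$.

**Spectral transformations.** An ST has components $\phi_i(\sigma)u_i$. In the notation of Weng et al. (2024), $\phi_i=\sigma_ig(\lambda_i)$ with $\lambda_i=\sigma_i^2/m$. As for IterNorm, $g$ may depend on the whole spectrum. The ST is *order-preserving* if $\phi_1\ge\dots\ge\phi_r\ge0$. This holds for $g(\lambda)=\lambda^{-p}$ with $p\le\frac12$. It holds for IterNorm by Proposition 1 of Weng et al. (2024) and its proof.

**Loss.** Fix any clean batch $Z_0$. Let $O$ be Haar distributed on $O(d)$, and let $N_1,N_2$ have $\mathcal N(0,2t)$ entries, all independent. Define
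$$\mathcal L_t(F;Z_0)=\mathbb E\,\|F(OZ_0+N_1)-F(OZ_0+N_2)\|_F^2. \tag{1}$$
Averaging (1) over $Z_0$ gives the loss for any rotation-invariant distribution of clean data.

### 3.2 The Spectral Version of a Transformation

**Definition 1.** The *spectral version* $F^\sharp$ of $F$ is the ST with $\phi_i(\sigma)=\|\psi_i(\sigma,\cdot)\|$.

On rotation-invariant inputs, $F$ and $F^\sharp$ have the same mean squared output. Hence $F^\sharp$ cannot lower the loss by shrinking.

**Theorem 1.** *Let $F$ be a batch transformation of polynomial growth such that $F^\sharp$ is order-preserving. For all $d,m\ge1$, all $t>0$ and all $Z_0$,*
$$\mathcal L_t(F;Z_0)\ \ge\ \mathcal L_t(F^\sharp;Z_0).$$
*If $Z_0$ is regular, equality holds if and only if $F=QF^\sharp$ almost everywhere for a constant matrix $Q$.*

The proof is in Appendix B.1.

To answer the first question, let $S$ be an order-preserving ST and let $F=R(\Sigma)S$ with $R(\Sigma)$ orthogonal. Then $F^\sharp=S$. So no rotation rule improves on $S$, and on regular batches only constant rotations of $S$ tie with it. The same holds after adding any penalty on $\widehat Z^T\widehat Z$, such as the per-sample trace loss that Weng et al. (2024) implement. Since the loss of $S$ does not depend on $O$, it is also minimax over orientations.

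### 3.3 Evolution of the Components under Noise

Let $P_t=e^{t\Delta}$ be the heat semigroup on $\mathbb R^{d\times m}$. Then
$$\mathcal L_t(F;Z_0)=2\,\mathbb E\|F(OZ_0+N_1)\|_F^2-2\,\mathbb E\|P_tF(OZ_0)\|_F^2. \tag{2}$$
The first term is the same for $F$ and $F^\sharp$, so it remains to compare their heat flows.

Let $D_{jk}=-D_{kj}$ be the derivative on $O(d)$ with $D_{jk}u_j=u_k$, $D_{jk}u_k=-u_j$ and the other columns fixed. It is skew-adjoint. The index $k$ ranges over $1,\dots,d$, with $\sigma_k=0$ for $k>r$. For regular $\sigma$, define
$$a_{jk}=\frac{\sigma_j^2+\sigma_k^2}{(\sigma_j^2-\sigma_k^2)^2},\qquad c_{ij}=\frac{2\sigma_i\sigma_j}{(\sigma_i^2-\sigma_j^2)^2},\qquad\text{so that}\quad a_{ij}\pm c_{ij}=(\sigma_i\mp\sigma_j)^{-2}.$$
Also define
$$\Pi=\prod_{i<j}(\sigma_i^2-\sigma_j^2),\qquad J=\Pi\prod_i\sigma_i^\nu,\qquad \Delta_\sigma=J^{-1}\sum_i\partial_{\sigma_i}J\,\partial_{\sigma_i}.$$
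Let $\mathbf 1_n\in\mathbb R^r$ be the indicator of $\{1,\dots,n\}$, and let $\mathbf 1=\mathbf 1_r$. We use the cone generated by these vectors and its dual:
$$\mathcal C=\{x:x_1\ge\dots\ge x_r\ge0\},\qquad \mathcal C^*=\{x:x_1+\dots+x_n\ge0\text{ for all }n\le r\}.$$

**Proposition 1.** *Let $\sigma$ be regular.*

*(a) If $F$ is a smooth batch transformation, then $\Delta F$ has components $\Delta_\sigma\psi_i+(K\psi)_i$, where*
$$(K\psi)_i=\sum_{j<k}a_{jk}D_{jk}^2\psi_i-\frac{m-r}{\sigma_i^2}\psi_i-\sum_{j\ne i}\big(a_{ij}\psi_i+2c_{ij}D_{ij}\psi_j\big).$$
*If $\psi_i=f_i(\sigma)u_i$, then $(K\psi)_i=(Af)_iu_i$, where*
$$(Af)_i=-\nu\sigma_i^{-2}f_i-2\sum_{j\ne i}(a_{ij}f_i-c_{ij}f_j).$$

*(b) The matrix $A$ is symmetric and negative semidefinite, and $A\mathbf 1\le0$ entrywise. In the basis $\mathbf 1_1,\dots,\mathbf 1_r$, its off-diagonal entries are nonnegative. For $s\ge0$, the matrix $e^{sA}$ is a contraction that preserves $\mathcal C$ and $\mathcal C^*$.*

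The proof is in Appendix A.1. The next identity measures how much faster a non-spectral transformation decays.

**Proposition 2.** *Let $\psi_i=h_iy_i$, where $h_i\ge0$ is a number and $y_i:O(d)\to\mathbb R^d$ is smooth, odd in $u_i$ and even in the other columns. Put*
$$e_i=h_i\|y_i\|^2,\qquad \delta_{ik}=\|D_{ik}y_i\|^2-\|y_i\|^2,\qquad \gamma_{ij}=\|D_{ij}y_i-y_j\|^2,$$
$$\tau_i=\sum_{j<k,\ i\notin\{j,k\}}a_{jk}\|D_{jk}y_i\|^2+\sigma_i^{-2}\sum_{k>r}\delta_{ik},$$
$$q_{ij}=(a_{ij}h_i-c_{ij}h_j)\delta_{ij}+c_{ij}h_j\gamma_{ij},\qquad w_i=h_i\tau_i+\sum_{j\ne i}q_{ij}.$$
*Then $\delta_{ik}\ge0$, and*
$$2\langle y_i,(K\psi)_i\rangle=\|y_i\|^2(Ah)_i+(Ae)_i-2w_i. \tag{3}$$
*Moreover, $\sum_ih_iw_i\ge0$. If $h\in\mathcal C$, then $w\in\mathcal C^*$.*

The proof is in Appendix A.2. We make this local inequality global by a maximum principle. Write $\mathcal P=\partial_t-\Delta_\sigma$.

**Proposition 3.** *Let $\mathcal K$ be $\mathcal C$ or $\mathcal C^*$. Let $z:(0,\infty)\times\mathbb R^{d\times m}\to\mathbb R^r$ be bounded and continuous, and depend on $Z$ only through $\sigma$. Suppose that:*

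1. *$z_i$ is smooth wherever $\sigma_i$ is simple and positive, and $z_r=0$ wherever $\sigma_r=0$;*
2. *$\mathcal Pz-Az\in\mathcal K$ at regular points;*
3. *$\operatorname{dist}(z(t,Z),\mathcal K)\to0$ as $t\downarrow0$, for almost every $Z$.*

*Then $z\in\mathcal K$ everywhere.*

The proof is in Appendix A.3.

**Intuitive explanation.** Noise moves output between singular directions, and an individual $w_i$ can be negative. A competitor may therefore gain in one direction. If the ST is order-preserving, the competitor cannot gain in total over the leading $n$ directions, for any $n$. This is the meaning of $w\in\mathcal C^*$.

## 4 Hard Whitening with a Learned Head

Let $S_0(Z)=\sqrt m\sum_{\sigma_i>0}u_iv_i^T$. For $m\ge d$ this is ZCA whitening. For $m<d$ it is, up to scale and centering, the channel whitening of Weng et al. (2022).

Let the clean features $Z_0$ be random, with a law invariant under left multiplication by $O(d)$, and regular with positive probability. Independent samples from any rotation-invariant density qualify. For a linear head $W\in\mathbb R^{d\times d}$, consider
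$$\ell(W)=\mathbb E\,\big\|S_0\big(W(Z_0+N_1)\big)-S_0\big(W(Z_0+N_2)\big)\big\|_F^2 .$$
The embedded batches have full rank almost surely exactly when $\operatorname{rank}W\ge r$.

**Theorem 2.** *For all $d,m\ge1$ and $t>0$, the minimizers of $\ell$ among heads of rank at least $r$ are exactly the nonzero multiples of orthogonal matrices.*

The proof is in Appendix B.2. If the features have finite variance, the population covariance of the embedding is proportional to $WW^T$. Every minimizer therefore has $d$ equal eigenvalues, although a single batch may span far fewer than $d$ dimensions. This answers the second question.

**Connection to Cholesky whitening.** Suppose $m\ge d$, and write $W=LQ$ with $Q$ orthogonal and $L$ lower triangular with positive diagonal. Cholesky whitening removes $L$, and the data distribution absorbs $Q$. Its loss is thus the same for all invertible heads, and by Theorem 1 it exceeds $\min\ell$ when $d\ge2$. In this model, Cholesky whitening is a pure full-rank constraint. ZCA whitening selects the same spectrum as the trace loss.

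**Size of the effect.** Take $d\le m$, the clean batch $O[I\ \ 0]$, and a head with singular values $\omega_i$. By invariance we may assume that $O=I$ and $W$ is diagonal. The derivative of $S_0(WZ)/\sqrt m$ in a direction $N$ has entries $(\omega_iN_{ij}-\omega_jN_{ji})/(\omega_i+\omega_j)$ in the first $d$ columns, and agrees with $N$ in the others. Therefore
$$\ell(W)=4tm\Big[d(m-d)+\binom d2+\sum_{i<j}\Big(\frac{\omega_i-\omega_j}{\omega_i+\omega_j}\Big)^2\Big]+o(t).$$
For $d=128$ and $m=256$, an ill-conditioned head raises the leading term by up to 33%. For $m=d$, the extreme ratio is the factor of two found by Levinson et al. (2020).

## 5 Transformations That Do Not Preserve Order

Theorem 1 needs some condition on $F^\sharp$.

**Proposition 4.** *Let $d=m=2$ and $Z_0=\operatorname{diag}(1,0)$. There are a polynomial ST $S$ with $\phi_i\ge0$ and a rotation rule $R(\Sigma)$ such that $\mathcal L_t(RS;Z_0)<\mathcal L_t(S;Z_0)$ for all small $t>0$.*

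The proof is in Appendix A.4. The condition can be removed if the data are Gaussian and the augmentation strength is randomized as follows.

**Theorem 3.** *Let $\kappa>0$, and draw $\rho\in[0,1]$ with density $\kappa\rho^{\kappa-1}$. Given $\rho$, let $Z^{(1)}$ and $N$ be independent standard Gaussian matrices, and let $Z^{(2)}=\rho Z^{(1)}+\sqrt{1-\rho^2}\,N$. Every square-integrable batch transformation satisfies*
$$\mathbb E\|F(Z^{(1)})-F(Z^{(2)})\|_F^2\ \ge\ \mathbb E\|F^\sharp(Z^{(1)})-F^\sharp(Z^{(2)})\|_F^2 .$$

The proof is in Appendix B.3. The theorem covers batch normalization, group whitening, and all rotations of the powers $\lambda^{-p}$ with $p<(\nu+3)/4$. These include the whole range $0.45\le p\le0.55$ in which Weng et al. (2024) observe successful training.

## 6 Conclusion

An order-preserving ST aligns two noisy views at least as well as any batch transformation with the same output Gram matrix. Applied to ZCA whitening, this reveals an exact preference for equal eigenvalues.

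Our results concern the expected Frobenius loss under isotropic Gaussian noise, averaged over orientations. They do not address training dynamics, and we report no experiments. They extend to the per-sample cosine loss for exact whitening with $m\le d$, where all output columns have the same norm. We do not know whether Theorem 3 holds for each fixed $\rho$.

## References

- C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70, 1985.
- A. Ermolov, A. Siarohin, E. Sangineto, N. Sebe. Whitening for self-supervised representation learning. *ICML*, 2021.
- K. Fan, A. J. Hoffman. Some metric inequalities in the space of matrices. *Proc. AMS* 6, 1955.
- R. S. Hamilton. Four-manifolds with positive curvature operator. *J. Differential Geom.* 24, 1986.
- T. Hua et al. On feature decorrelation in self-supervised learning. *ICCV*, 2021.
- L. Huang et al. Iterative normalization: Beyond standardization towards efficient whitening. *CVPR*, 2019.
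- L. Huang et al. An investigation into the stochasticity of batch whitening. *CVPR*, 2020.
- Y. Hwang, J. Neeman, O. Parekh, K. Thompson, J. Wright. Unique Games hardness of Quantum Max-Cut, and a conjectured vector-valued Borell's inequality. arXiv:2111.01254, 2021.
- A. Kessy, A. Lewin, K. Strimmer. Optimal whitening and decorrelation. *Amer. Statist.* 72, 2018.
- J. Levinson et al. An analysis of SVD for deep rotation estimation. *NeurIPS*, 2020.
- E. H. Lieb, M. Loss. Symmetry of the Ginzburg–Landau minimizer in a disc. *Math. Res. Lett.* 1, 1994.
- L. Nirenberg. A strong maximum principle for parabolic equations. *Comm. Pure Appl. Math.* 6, 1953.
- H. F. Weinberger. Invariant sets for weakly coupled parabolic and elliptic systems. *Rend. Mat.* 8, 1975.
- X. Weng et al. An investigation into whitening loss for self-supervised learning. *NeurIPS*, 2022.
- X. Weng et al. Modulate your spectrum in self-supervised learning. *ICLR*, 2024. arXiv:2305.16789.

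## A Proofs of Propositions

### A.1 Proof of Proposition 1

(a) Let $D'$ denote the same derivatives as $D$, acting on $V$. We have $\partial_{\sigma_i}Z=u_iv_i^T$ and
$$(D_{ij}\pm D'_{ij})Z=(\sigma_i\mp\sigma_j)(u_jv_i^T\pm u_iv_j^T).$$
For $r<l\le\max(d,m)$, let $E_{il}=D_{il}$ if $d>m$, and $E_{il}=D'_{il}$ if $m>d$. Then $E_{il}Z$ equals $\sigma_iu_lv_i^T$ or $\sigma_iu_iv_l^T$, respectively. Together these matrices form an orthogonal basis of $\mathbb R^{d\times m}$. Hence
$$|\nabla F|^2=|\nabla_\sigma F|^2+\sum_{i<j}\sum_\pm\frac{|(D_{ij}\pm D'_{ij})F|^2}{2(\sigma_i\mp\sigma_j)^2}+\sum_{i,l}\frac{|E_{il}F|^2}{\sigma_i^2}. \tag{4}$$
In SVD coordinates, Lebesgue measure is a constant multiple of $J\,d\sigma\,dU\,dV$. Integrating (4) by parts for test functions gives
$$\Delta=\Delta_\sigma+\sum_{i<j}\Big[a_{ij}\big(D_{ij}^2+(D'_{ij})^2\big)+2c_{ij}D_{ij}D'_{ij}\Big]+\sum_{i,l}\sigma_i^{-2}E_{il}^2 .$$
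For $F=\sum_i\psi_iv_i^T$ we have
$$D'_{ij}F=\psi_iv_j^T-\psi_jv_i^T,\qquad (D'_{ij})^2F=-\psi_iv_i^T-\psi_jv_j^T,\qquad (D'_{il})^2F=-\psi_iv_i^T\quad(r<l\le m).$$
Collecting the coefficient of $v_i^T$ gives $K$. The formula for $A$ follows from $D_{ik}^2u_i=-u_i$, $D_{ij}u_j=-u_i$ and $\nu=(d-r)+(m-r)$.

(b) Since $a_{ij}>c_{ij}>0$, the symmetric matrix $-A$ is diagonally dominant with nonnegative diagonal. So $A$ is negative semidefinite, and $A\mathbf 1\le0$. Next,
$$(A\mathbf 1_n)_i=\begin{cases}-\nu\sigma_i^{-2}-2\sum_{j\le n,\,j\ne i}(\sigma_i+\sigma_j)^{-2}-2\sum_{j>n}a_{ij},&i\le n,\\[3pt] 2\sum_{j\le n}c_{ij},&i>n.\end{cases}$$
The coefficient of $\mathbf 1_l$ in a vector $x$ is $x_l-x_{l+1}$, with $x_{r+1}=0$.

- For $l<n$, entries $l$ and $l+1$ share the term $(\sigma_l+\sigma_{l+1})^{-2}$. Every other subtracted term is nonincreasing in $\sigma_i$ on $[\sigma_{l+1},\sigma_l]$. The coefficient is therefore nonnegative.
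- For $l>n$, it is nonnegative because $c_{ij}$ is positive and increasing in $\sigma_i\in(0,\sigma_j)$.

Thus $e^{sA}$ has nonnegative entries in this basis, so it preserves $\mathcal C$. Being symmetric, it also preserves $\mathcal C^*$. ∎

### A.2 Proof of Proposition 2

Flowing along $D_{ik}$ for time $\pi$ negates $u_i$ and $u_k$, and hence negates $y_i$. So only odd Fourier frequencies occur along this flow. It follows that $\delta_{ik}\ge0$, with equality only if $D_{ik}^2y_i=-y_i$. In particular, $\tau_i\ge0$.

By skew-adjointness,
$$\langle y_i,(K\psi)_i\rangle=-h_i\tau_i-\nu\sigma_i^{-2}e_i-\sum_{j\ne i}\big[a_{ij}h_i\delta_{ij}+2a_{ij}e_i-2c_{ij}h_j\langle D_{ij}y_i,y_j\rangle\big].$$
Equation (3) follows on substituting
$$2\langle D_{ij}y_i,y_j\rangle=\|y_i\|^2+\|y_j\|^2+\delta_{ij}-\gamma_{ij}.$$

The left side of the last identity is symmetric in $i$ and $j$. Hence
$$\mu:=\gamma_{ij}-\delta_{ij}=\gamma_{ji}-\delta_{ji}\ \ge\ -\min(\delta_{ij},\delta_{ji}).$$
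Write $a=a_{ij}$ and $c=c_{ij}$, so that $q_{ij}=ah_i\delta_{ij}+ch_j\mu$. Then
$$h_iq_{ij}+h_jq_{ji}\ge\big(ah_i^2+ah_j^2-2ch_ih_j\big)\min(\delta_{ij},\delta_{ji})\ge0,$$
which proves $\sum_ih_iw_i\ge0$. We also have
$$q_{ij}+q_{ji}=h_i\big[(a-c)\delta_{ij}+c\gamma_{ij}\big]+h_j\big[(a-c)\delta_{ji}+c\gamma_{ji}\big]\ge0. \tag{5}$$
If $h\in\mathcal C$ and $i<j$, then $ah_i\ge ch_j$, so $q_{ij}\ge0$. Therefore
$$\sum_{i\le n}w_i=\sum_{i\le n}h_i\tau_i+\sum_{i<j\le n}(q_{ij}+q_{ji})+\sum_{i\le n<j}q_{ij}\ \ge0 .\qquad∎$$

### A.3 Proof of Proposition 3

**A barrier.** Let $\Omega=\{Z:\sigma_1>\dots>\sigma_r\ge0\}$. The function $\Pi^2$ is the discriminant of the $r\times r$ Gram matrix of $Z$, so $\log\Pi$ is smooth on $\Omega$. Moreover,
$$\Delta_\sigma\log\Pi=\Pi^{-1}\sum_i\big(\partial_{\sigma_i}^2+\nu\sigma_i^{-1}\partial_{\sigma_i}\big)\Pi=0,$$
because the sum is an antisymmetric polynomial in the $\sigma_i^2$ of lower degree than $\Pi$. Put
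$$\Theta=r^2\|Z\|_F^2-\log\Pi+(2r^2dm+1)\,t .$$
Then $(\partial_t-\Delta)\Theta=1$ on $\Omega$. Since $\log\Pi\le\binom r2\|Z\|_F^2$, the function $\Theta$ is nonnegative. It tends to infinity at $\partial\Omega$ and at infinity.

**Comparison.** Let $M=\operatorname{dist}(z,\mathcal K)$. Fix $0<t_0<T$ and $\eta>0$. Suppose that
$$M(t,\cdot)-P_{t-t_0}M(t_0,\cdot)-\eta\Theta$$
is positive somewhere on $[t_0,T]\times\Omega$. It then attains its maximum at a point $(t_*,Z_*)$ with $t_*>t_0$ and $M(t_*,Z_*)>0$.

Let $z_*=z(t_*,Z_*)$, let $\pi$ be its nearest point in $\mathcal K$, and let $\xi=(z_*-\pi)/|z_*-\pi|$. Since $\mathcal K$ is a closed convex cone, $\xi\cdot x\le\operatorname{dist}(x,\mathcal K)$ for all $x$, with equality at $z_*$. So the point remains a maximum when $M(t,\cdot)$ is replaced by $\xi\cdot z$.

For every regular $\sigma$ and $s\ge0$, Proposition 1(b) gives
$$\xi\cdot e^{sA(\sigma)}z_*\le\operatorname{dist}(e^{sA(\sigma)}z_*,\mathcal K)\le\operatorname{dist}(z_*,\mathcal K)=\xi\cdot z_* .$$
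Differentiating at $s=0$ yields $(A(\sigma)\xi)\cdot z_*\le0$.

If $\sigma_r(Z_*)=0$, then the last coordinate of $z_*$ is zero. Setting the last coordinate to zero preserves both cones, so $\pi_r=0$ and $\xi_r=0$. The only entry of $A$ that can be singular on $\Omega$ is $A_{rr}$. Thus, whether or not $Z_*$ is regular, $\xi\cdot z$ is smooth near $(t_*,Z_*)$ and $A\xi$ extends continuously to $Z_*$.

At nearby regular points, hypothesis 2 gives $(\partial_t-\Delta)(\xi\cdot z)\le(A\xi)\cdot z$. Passing to the limit, the left side is at most $0$ at $(t_*,Z_*)$. Hence $\partial_t-\Delta$ of the maximized function is at most $-\eta$ there. This is impossible at a maximum with $t_*>t_0$.

Letting $\eta\to0$ gives $M(t,\cdot)\le P_{t-t_0}M(t_0,\cdot)$ on $\Omega$. Now let $t_0\to0$. Hypothesis 3 and dominated convergence give $M=0$ on $\Omega$, and continuity gives $M=0$ everywhere. ∎

### A.4 Proof of Proposition 4

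Let $G=ZZ^T$ and $S(Z)=(\sigma_1^2-\sigma_2^2)^2\operatorname{adj}(G)^2Z$. This ST has
$$\phi=(\sigma_1^2-\sigma_2^2)^2\,(\sigma_1\sigma_2^4,\ \sigma_1^4\sigma_2).$$
Identify $\mathbb R^2$ with $\mathbb C$, and choose the SVD with $u_1=e^{\mathrm i\theta}$ and $u_2=\mathrm ie^{\mathrm i\theta}$. Let $R$ be the rotation by $4\theta$. Since $(\sigma_1^2-\sigma_2^2)e^{2\mathrm i\theta}=G_{11}-G_{22}+2\mathrm iG_{12}$, both $S$ and $RS$ are polynomial.

Their components are $\phi_1e^{\mathrm il\theta}$ and $\phi_2\,\mathrm ie^{\mathrm il\theta}$, with $l=1$ for $S$ and $l=5$ for $RS$. By Proposition 1(a), $\Delta$ preserves this form and acts on the coefficients by
$$\phi_i\mapsto\Delta_\sigma\phi_i-(l^2+1)a_{12}\phi_i+2lc_{12}\phi_{3-i}.$$
Near $\sigma=(1,0)$, one application gives $\big((12+4l)\sigma_1^5\sigma_2^2+O(\sigma_2^4),\ O(\sigma_2)\big)$. A second application, evaluated at $(1,0)$, gives $(24+8l,\ 0)$.

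On polynomials, $P_t=\sum_nt^n\Delta^n/n!$. So the heat flow at $OZ_0$ has norm $(12+4l)t^2+O(t^3)$, whose leading term is $16t^2$ for $S$ and $32t^2$ for $RS$. The claim follows from (2). ∎

## B Proofs of Theorems

### B.1 Proof of Theorem 1

#### B.1.1 The inequality

The heat semigroup commutes with left and right orthogonal multiplication. Hence $P_tF$ is a smooth batch transformation and $P_tF^\sharp$ is a smooth ST. Denote their components by $\psi_i(t,\sigma,U)$ and $f_i(t,\sigma)u_i$. Proposition 1 gives $\mathcal P\psi=K\psi$ and $\mathcal Pf=Af$. By (2), we must prove
$$\sum_i\|\psi_i\|^2\le\sum_if_i^2. \tag{6}$$

Assume first that $F$ is bounded. The functions $f_i$ and $\|\psi_i\|^2$ have the properties needed for Proposition 3:

- They are bounded and continuous, because $\psi_i$ is the $i$-th column of $P_tF(U[\sigma])$, and likewise for $f_iu_i$.
- Where $\sigma_i$ is simple and positive, $u_i$ and $v_i$ can locally be chosen smoothly in $Z$. So $f_i=u_i^TP_tF^\sharp(Z)v_i$ and $\|\psi_i\|^2=\mathbb E_O|P_tF(OZ)v_i|^2$ are smooth there.
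- If $\sigma_r=0$, reflection in $v_r$ fixes $Z$. Equivariance then forces $\psi_r=0$ and $f_r=0$.
- The heat flow of a bounded function converges to it almost everywhere as $t\downarrow0$. By Fubini's theorem and dominated convergence, $f_i\to\phi_i$ and $\|\psi_i\|\to\phi_i$ for almost every $\sigma$.

Since $\phi\in\mathcal C$, Proposition 3 gives $f\in\mathcal C$.

For $\varepsilon>0$, put
$$h=f+\varepsilon\mathbf 1\in\mathcal C,\qquad y_i=\psi_i/h_i,\qquad e_i=h_i\|y_i\|^2,\qquad z=f-e .$$
The product rule gives
$$\mathcal Pe_i=2\langle y_i,\mathcal P\psi_i\rangle-\|y_i\|^2\,\mathcal Ph_i-2h_i\|\nabla_\sigma y_i\|^2 .$$
Using (3) and $\mathcal Ph=Ah-\varepsilon A\mathbf 1$, we obtain
$$(\mathcal Pz-Az)_i=2w_i+2h_i\|\nabla_\sigma y_i\|^2-\varepsilon\|y_i\|^2(A\mathbf 1)_i. \tag{7}$$
By Proposition 2, $w\in\mathcal C^*$. The other two terms are nonnegative, so the right side lies in $\mathcal C^*$. As $t\downarrow0$, we have $z_i\to\phi_i-\phi_i^2/(\phi_i+\varepsilon)\ge0$ almost everywhere. Proposition 3 now gives $z\in\mathcal C^*$.

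For unbounded $F$, multiply by the indicator of $\{\|Z\|_F\le n\}$. This operation commutes with $\sharp$ and keeps the order condition. Letting $n\to\infty$ shows that $f\in\mathcal C$ and $z\in\mathcal C^*$ still hold.

Finally, $h\cdot z\ge0$ reads $\sum_i\|\psi_i\|^2\le\sum_if_i(f_i+\varepsilon)$. Letting $\varepsilon\to0$ proves (6).

#### B.1.2 The equality case

We may assume that $F^\sharp$ is not almost everywhere zero. If $F=QF^\sharp$, then Definition 1 forces $\|Q\|_F^2=d$. Hence $\|\psi_i\|=\|f_iQu_i\|=f_i$, and equality holds.

For the converse we use two standard facts.

- *Strong maximum principle* (Nirenberg, 1953). Let $B$ be an open ball whose closure consists of regular $\sigma$. Suppose that a smooth $s\ge0$ satisfies $\mathcal Ps\ge bs$ on $(t',t]\times B$, with $b$ bounded. If $s$ vanishes at a point of $\{t\}\times B$, then it vanishes on the whole cylinder.
- *Unique continuation.* If $H$ has polynomial growth and $P_tH$ vanishes on a nonempty open set, then $H=0$ almost everywhere. Indeed, $P_tH$ is real analytic, and $P_t$ is injective on tempered distributions.

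We first show that $f_r>0$ at regular points. We have $\mathcal Pf_r-A_{rr}f_r=2\sum_{j<r}c_{rj}f_j\ge0$. A zero of $f_r$ would make $f_r$ vanish on a cylinder, and this equation would then make every $f_j$ vanish there. Unique continuation would give $F^\sharp=0$.

We may therefore take $\varepsilon=0$ at regular points, where (7) and $z\in\mathcal C^*$ remain valid. Put $s_n=\mathbf 1_n\cdot z\ge0$ and $f_{r+1}=0$. Equality in (6) at $(t,\sigma(Z_0))$ means
$$0=f\cdot z=\sum_n(f_n-f_{n+1})s_n ,$$
so $s_r=0$ at that point.

By Proposition 1(b), $A\mathbf 1=\sum_nb_n\mathbf 1_n$ with $b_n\ge0$ for $n<r$. Summing (7) over $i$ gives
$$\mathcal Ps_r-b_rs_r\ \ge\ 2\sum_i\big(w_i+f_i\|\nabla_\sigma y_i\|^2\big)\ \ge\ 0 .$$
By the strong maximum principle, $s_r$ vanishes on a cylinder, and so does the middle expression. By (5), at time $t$ and on a ball of values of $\sigma$,
$$\nabla_\sigma y_i=0,\qquad \tau_i=0,\qquad \delta_{ij}=\gamma_{ij}=0 .$$

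Thus $y_i$ is independent of $\sigma$ on this ball, and it is annihilated by every rotation of two columns other than $u_i$. It is also even in those columns, so it depends only on $u_i$. Since $\delta_{ik}=0$ for all $k\ne i$,
$$\sum_{k\ne i}D_{ik}^2y_i=-(d-1)y_i .$$
The operator on the left is the spherical Laplacian, so $y_i=Q_iu_i$ for a matrix $Q_i$. For $d=1$ this follows directly from oddness. The relations $\gamma_{ij}=0$ show that all $Q_i$ equal one matrix $Q$.

Hence $P_t(F-QF^\sharp)$ vanishes on an open set, and $F=QF^\sharp$ almost everywhere. ∎

### B.2 Proof of Theorem 2

The map $F_W(Z)=S_0(WZ)$ is a bounded batch transformation. For almost every $Z$, the matrix $WZ$ has rank $r$ and the same row space as $Z$. Hence $|\psi_i|=\sqrt m$ for every $i$, and $F_W^\sharp=S_0$.

Averaging Theorem 1 over $Z_0$ gives $\ell(W)\ge\ell(I)$. Nonzero multiples of orthogonal matrices attain this value.

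Conversely, suppose that $\ell(W)=\ell(I)$. Then equality holds in Theorem 1 for some regular batch, so $S_0(WZ)=QS_0(Z)$ almost everywhere. Comparing the norms of the components gives $|Qu|=1$ for all unit vectors $u$, so $Q$ is orthogonal.

The matrix $WZ\,S_0(WZ)^T$ is symmetric, and $ZS_0(Z)^T=\sqrt m\,(ZZ^T)^{1/2}$. It follows that $Q^TW(ZZ^T)^{1/2}$ is symmetric for almost every $Z$, and by continuity for every $Z$. Taking $Z$ of rank one shows that $Q^TWuu^T$ is symmetric for all $u$. Every nonzero vector is therefore an eigenvector of $Q^TW$, so $W$ is a multiple of $Q$. The multiple is nonzero because $\operatorname{rank}W\ge r$. ∎

### B.3 Proof of Theorem 3

Since $F$ and $F^\sharp$ have the same mean square, it suffices to compare the cross terms. Let $F=\sum_nF_n$ be the Hermite expansion. Because $\mathbb E\rho^n=\kappa/(\kappa+n)$,
$$\mathbb E\langle F(Z^{(1)}),F(Z^{(2)})\rangle_F=\sum_n\frac{\kappa\,\mathbb E\|F_n\|_F^2}{\kappa+n}=\kappa\sup_G\mathbb E\big[2\langle F,G\rangle_F-\kappa\|G\|_F^2-|\nabla G|^2\big]. \tag{8}$$
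Here $G$ ranges over the Gaussian Sobolev space $H^1$. The supremum is approached by the partial sums of $\sum_nF_n/(\kappa+n)$, which are polynomial batch transformations.

Fix one such $G$, with components $\psi_i$, and put $h_i=\|\psi_i\|$. We have $\mathbb E\|G^\sharp\|_F^2=\mathbb E\|G\|_F^2$. Cauchy–Schwarz on $O(d)$ gives $\mathbb E\langle F,G\rangle_F\le\mathbb E\langle F^\sharp,G^\sharp\rangle_F$. It remains to show that $G^\sharp\in H^1$ and that its gradient term is no larger.

The functions $h_i$ are locally Lipschitz in $\sigma$, with $|\nabla_\sigma h_i|\le\|\nabla_\sigma\psi_i\|$ almost everywhere. Averaging (4) over $U$ and $V$, and integrating by parts in these variables, gives
$$\mathbb E_{U,V}|\nabla G|^2=\sum_i\big(\|\nabla_\sigma\psi_i\|^2-\langle\psi_i,(K\psi)_i\rangle\big),\qquad \mathbb E_{U,V}|\nabla G^\sharp|^2=\sum_i|\nabla_\sigma h_i|^2-h\cdot Ah .$$
Apply Proposition 2 with $y_i=\psi_i/h_i$, taking $y_i=u_i$ if $h_i=0$. Then $\|y_i\|=1$ and $e=h$, so
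$$\sum_i\langle\psi_i,(K\psi)_i\rangle=h\cdot Ah-\sum_ih_iw_i\ \le\ h\cdot Ah .$$
Hence $\mathbb E|\nabla G^\sharp|^2\le\mathbb E|\nabla G|^2$, where the gradient of $G^\sharp$ is taken on the regular set.

By symmetry, $h_i=h_j$ when $\sigma_i=\sigma_j$, and $h_i=0$ when $\sigma_i=0$. So $G^\sharp=\sum_ih_iu_iv_i^T$ does not depend on the choice of SVD and is continuous everywhere. The non-regular matrices lie in the zero set of a nonzero polynomial, which almost every coordinate line meets in finitely many points. Thus $G^\sharp$ is locally absolutely continuous on almost every coordinate line, and $G^\sharp\in H^1$.

Using $G^\sharp$ as a test function in (8) for $F^\sharp$, and taking the supremum over the partial sums $G$, completes the proof. ∎
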